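\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Iteration Complexity of FISTA-type Algorithms when the Objective Function is Convex but its Smooth Part is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing $f+h$, where $h$ is convex and $f$ has an $L$-Lipschitz gradient and curvature at least $-m$. Sim's modified FISTA finds an $\epsilon$-approximate solution in $\mathcal{O}(\epsilon^{-2})$ iterations, and in $\mathcal{O}(\epsilon^{-2/3})$ iterations if $f$ is convex. We ask what happens when $f+h$ is convex but $f$ is not. On a domain of radius $C$, the worst case number of iterations is shown to be $\Theta(\sqrt{Lm}\,C/\epsilon)$ for small $\epsilon$, and the lower bound is attained on problems where the algorithm's test sees no nonconvexity. We then show that no deterministic rule for choosing the momentum, the restarts and the curvature correction recovers acceleration. Every such rule has worst case error of order at least $mC^2/N$ after $N$ iterations, up to a logarithmic factor. Sim's algorithm attains this order for $N\ge L/m$ without knowing $m$. Acceleration returns once the direction of extrapolation is changed.
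\end{abstract}

\section{Introduction}

FISTA \cite{BT} minimizes the sum $\phi=f+h$ of a smooth convex function $f$ and a convex function $h$. Several variants also accept a nonconvex $f$ and keep an accelerated rate when $f$ is convex \cite{GL,GLZ,LMS,Sim}. Algorithm mFISTA of Sim \cite{Sim} measures the negative curvature of $f$ along each extrapolation step and cancels it with a proximal term. It evaluates one resolvent of $h$ per iteration, and its iteration complexity is $\mathcal{O}(\epsilon^{-2})$ in general and $\mathcal{O}(\epsilon^{-2/3})$ in the convex case.

The convex case can be read in two ways. The title and abstract of \cite{Sim} speak of a convex problem and a convex objective function, whereas its theorems assume that $f$ is convex. The first assumption is weaker, as a mildly nonconvex loss with a strongly convex penalty shows. If $h$ has a large enough known modulus of strong convexity, a quadratic can be moved from $h$ to $f$, but in general this is not possible. This leads to our question: \emph{does mFISTA, or any algorithm of its type, accelerate when $\phi$ is convex and $f$ is not?}

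As far as we know, the best bound available for mFISTA on these problems is the general $\mathcal{O}(\epsilon^{-2})$, and no obstruction to acceleration has been identified. The problems themselves are not hard. Methods that approximate the resolvent of the whole of $\phi$, such as the framework of Monteiro and Svaiter \cite{MS} and Catalyst \cite{Paq}, accelerate on them, so an obstruction cannot come from oracle complexity. The closest work on FISTA itself that we know is by Hermant, Aujol, Dossal and Rondepierre \cite{HADR}. They prove an accelerated linear rate under strong quasar convexity when the negative curvature of $f$ is small enough, and point out that negative curvature acts as negative friction. The sensitivity of accelerated methods to errors in the gradient is studied in \cite{DGN,VGDS}. In our setting all gradients and resolvents are exact.

In this paper, we answer the question in the negative and determine how much is lost. Let $L$ be the Lipschitz constant of $\nabla f$, let $-m$ bound the curvature of $f$ from below, and let $C$ be the radius of the domain. For convex $\phi$, we prove that mFISTA has iteration complexity
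\[
\mathcal{O}\left(1+\Big(\frac{LC}{\epsilon}\Big)^{2/3}+\frac{\sqrt{Lm}\,C}{\epsilon}\right)
\]
(Theorem \ref{thm:upper}), and that the last term is sharp in all four parameters (Theorem \ref{thm:sharp}). The exponent therefore jumps from $2/3$ to $1$ as soon as $m>0$. Our main result, Theorem \ref{thm:all}, shows that no better test or restart strategy can lower this exponent. In its hard instances, $f$ turns the speed that an algorithm gains into a sideways motion which makes no progress.

The lower bounds use a resisting oracle, as in \cite{NY}. The device of prescribing a trajectory first and finding the functions afterwards comes from \cite{THG,GTD}.

Section \ref{sec:problem} describes the problem and the algorithms. Section \ref{sec:technical} contains the inequalities and the construction that we need. The bounds are proved in Section \ref{sec:main}, where we also discuss asymptotic rates and a way to restore acceleration. Section \ref{sec:conclusion} concludes.

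\subsection{Notations and facts}

We write $t_+=\max\{t,0\}$ and $\ell_f(y;x)=f(x)+\ip{\nabla f(x)}{y-x}$. The projection $P_\Omega$ onto a closed convex set $\Omega$ satisfies
\begin{equation}\label{eq:proj}
\|P_\Omega(x)-y\|\le\|x-y\|,\qquad x\in\R^n,\ y\in\Omega.
\end{equation}
We use two standard facts. If $\frac L2\|\cdot\|^2+f$ and $\frac L2\|\cdot\|^2-f$ are both convex on $\R^n$, then $f$ has an $L$-Lipschitz gradient. A function on $\R^n$ that is convex near every point is convex.

\section{The Optimization Problem and FISTA-type Algorithms}\label{sec:problem}

As in \cite{Sim}, the problem is
\begin{equation}\label{eq:problem}
\min_{y\in\R^n}\ \phi(y):=f(y)+h(y).
\end{equation}
Here $h$ is proper, lower semi-continuous and convex, and $\dom h$ is closed, with $\|y\|\le C$ on $\dom h$. The gradient of $f$ is $L$-Lipschitz on a closed convex set $\Omega\supseteq\dom h$. Let $\underline m\in[0,L]$ be the least nonnegative number with
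\begin{equation}\label{eq:lower}
f(y)\ge\ell_f(y;x)-\frac{\underline m}{2}\|y-x\|^2,\qquad x,y\in\Omega.
\end{equation}
We denote a minimizer by $y^*$ and put $\phi^*=\phi(y^*)$. An $\epsilon$-approximate solution is a pair $(y,v)$ with $v\in\nabla f(y)+\partial h(y)$ and $\|v\|\le\epsilon$.

For $0<m\le L$, let $\mathcal P(L,m,C)$ be the set of these problems, in any dimension, for which $\phi$ is convex and $\underline m\le m$. If $\phi$ is convex and $v\in\nabla f(y)+\partial h(y)$, then taking directional derivatives shows that $v$ is a subgradient of $\phi$ at $y$. In particular,
\begin{equation}\label{eq:gapres}
\phi(y)-\phi^*\le\ip{v}{y-y^*}\le2C\|v\|.
\end{equation}

The algorithms that we study have the following form.

\noindent\rule[0.5ex]{\linewidth}{1pt}
\centerline{\bf FISTA-type Algorithm}
\noindent\rule[0.5ex]{\linewidth}{1pt}

\noindent{\bf Initialization}: Take $\epsilon>0$, $y_{-1}=y_0\in\dom h$ and $k=1$.

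\smallskip\noindent{\bf Step 1}. Choose $\beta_k\in[0,1]$ and set $x_k=P_\Omega\big(y_{k-1}+\beta_k(y_{k-1}-y_{k-2})\big)$.

\smallskip\noindent{\bf Step 2}. Choose $L_k\in[0,L]$ and compute
\[
y_k=\argmin_{y}\big\{\ip{\nabla f(x_k)+L_k(x_k-y_{k-1})}{y}+h(y)+2L\|y-x_k\|^2\big\}.
\]
{\bf Step 3}. Set $v_k=\nabla f(y_k)+\xi_k$, where
\begin{equation}\label{eq:xi}
\xi_k=-\nabla f(x_k)-L_k(x_k-y_{k-1})-4L(y_k-x_k).
\end{equation}
{\bf Termination}: If $\|v_k\|\le\epsilon$, return $(y_k,v_k)$. Otherwise increase $k$ and go to Step 1.

\noindent\rule[0.5ex]{\linewidth}{1pt}

The point $y_k$ is characterized by $\xi_k\in\partial h(y_k)$, so $v_k\in\nabla f(y_k)+\partial h(y_k)$.

A FISTA-type algorithm is given by a \emph{rule} for the two choices. A rule is any deterministic function of the points generated so far, the values of $f$ and $\nabla f$ at these points, and the values $h(y_j)$. In particular, $L_k$ may depend on $f(x_k)$ and $\nabla f(x_k)$. The rule may also use $L$, $m$, $C$, the dimension and an iteration budget.

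Let $a_{-1}=0$ and $a_k=\frac12+\sqrt{\frac14+a_{k-1}^2}$. Then $a_0=1$, $a_k(a_k-1)=a_{k-1}^2$ and $a_{k-1}\ge(k+1)/2$. \emph{Algorithm mFISTA} of \cite{Sim} is the rule
\begin{equation}\label{eq:mfista}
\beta_1=0,\quad\beta_k=\frac{a_{k-2}-1}{a_{k-1}}\ \ (k\ge2),\qquad
L_k=\frac{2\big(\ell_f(y_{k-1};x_k)-f(y_{k-1})\big)_+}{\|x_k-y_{k-1}\|^2},
\end{equation}
with $L_k=0$ if $x_k=y_{k-1}$. By \eqref{eq:lower}, it has $L_k\le\underline m$.

\begin{remark}
Rules with $L_k=0$ include FISTA, the momentum sequences of \cite{CD}, periodic restarts, and the function and gradient restarts of \cite{OC}, where a restart resets the momentum. Their versions with step size $1/L$ are obtained by running the scheme with $L/4$ in place of $L$. Since $\mathcal P(L/4,m,C)\subseteq\mathcal P(L,m,C)$, our lower bounds cover these versions when $m\le L/4$.
\end{remark}

We need one property of the momentum in \eqref{eq:mfista}.

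\begin{proposition}\label{prop:beta}
In Algorithm mFISTA, $\beta_1=\beta_2=0$, and for $k\ge3$,
\[
0<1-\beta_k\le\Big(1-\frac{1-\beta_k}{3}\Big)(1-\beta_{k-1}).
\]
\end{proposition}
\begin{proof}
The differences $\Delta_j=a_j-a_{j-1}=\frac12+\sqrt{\frac14+a_{j-1}^2}-a_{j-1}$ decrease and exceed $1/2$. For $k\ge2$ we have $1-\beta_k=(1+\Delta_{k-1})/a_{k-1}\le3\Delta_{k-1}/a_{k-1}$. Hence, for $k\ge3$,
\[
\frac{1-\beta_k}{1-\beta_{k-1}}\le\frac{a_{k-2}}{a_{k-1}}=1-\frac{\Delta_{k-1}}{a_{k-1}}\le1-\frac{1-\beta_k}{3}.\qedhere
\]
\end{proof}

\section{Technical Preliminaries}\label{sec:technical}

The first two propositions concern Algorithm mFISTA. Put $r_k=y_k-x_k$, $d_k=y_k-y_{k-1}$ and $D_k=\|y_k-y^*\|$. Since $x_k-y_{k-1}=d_k-r_k$, we have $\|v_k\|\le5L\|r_k\|+L_k\|d_k\|$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vbound}
\|v_k\|^2\le10L\big(3L\|r_k\|^2+L_k\|d_k\|^2\big).
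\end{equation}

Inequality \eqref{eq:descent} below and Proposition \ref{prop:telescope} are from \cite{Sim}; we include their short proofs. The new ingredient is \eqref{eq:toward}, which applies \eqref{eq:lower} over only a small part of the segment from $y_k$ to $y^*$.

\begin{proposition}\label{prop:two}
For $k\ge1$,
\begin{equation}\label{eq:descent}
\phi(y_k)-\phi(y_{k-1})\le2L\big(\|x_k-y_{k-1}\|^2-\|d_k\|^2\big)-L\|r_k\|^2-\frac{L_k}{2}\|d_k\|^2.
\end{equation}
If $\phi$ is convex, then for every $\theta\in(0,1]$,
\begin{equation}\label{eq:toward}
\begin{split}
\phi(y_k)-\phi^*\le{}&2L\big(\|x_k-y^*\|^2-D_k^2\big)+\Big(\frac{3}{2\theta}-2\Big)L\|r_k\|^2\\
&+\underline m\theta D_k^2+L_k\big(\|r_k\|+\|d_k\|\big)D_k.
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
We have $\xi_k\in\partial h(y_k)$ and $f(y_k)\le\ell_f(y_k;x_k)+\frac L2\|r_k\|^2$. Hence, for $y\in\dom h$,
\begin{equation}\label{eq:basic}
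\phi(y_k)-\phi(y)\le-\ip{L_k(d_k-r_k)+4Lr_k}{y_k-y}+\frac L2\|r_k\|^2+\ell_f(y;x_k)-f(y).
\end{equation}
For $y=y_{k-1}$, the last difference is at most $\frac{L_k}{2}\|d_k-r_k\|^2$ by \eqref{eq:mfista}. The right hand side is then at most
\[
\frac{L_k}{2}\big(\|r_k\|^2-\|d_k\|^2\big)+2L\big(\|d_k-r_k\|^2-\|d_k\|^2-\|r_k\|^2\big)+\frac L2\|r_k\|^2,
\]
and \eqref{eq:descent} follows from $L_k\le L$.

Now take $y=y_k+\theta(y^*-y_k)$. By convexity of $\phi$, the left hand side of \eqref{eq:basic} is at least $\theta(\phi(y_k)-\phi^*)$. By \eqref{eq:lower}, the last difference is at most $L\|r_k\|^2+\underline m\theta^2D_k^2$. Divide by $\theta$ and use $-2\ip{r_k}{y_k-y^*}=\|x_k-y^*\|^2-D_k^2-\|r_k\|^2$ to obtain \eqref{eq:toward}.
\end{proof}

\begin{proposition}\label{prop:telescope}
Let $z_0=y_0$ and $z_k=y_{k-1}+a_{k-1}d_k$. For $k\ge1$ and $a=a_{k-1}$,
\[
a(a-1)\big(\|x_k-y_{k-1}\|^2-\|d_k\|^2\big)+a\big(\|x_k-y^*\|^2-D_k^2\big)\le\|z_{k-1}-y^*\|^2-\|z_k-y^*\|^2.
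\]
\end{proposition}
\begin{proof}
Let $y=(1-1/a)y_{k-1}+y^*/a\in\Omega$. The left hand side equals $a^2\|x_k-y\|^2-a^2\|y_k-y\|^2$. Here $a(y_k-y)=z_k-y^*$, and $a\|x_k-y\|\le\|z_{k-1}-y^*\|$ by \eqref{eq:proj} and \eqref{eq:mfista}.
\end{proof}

We turn to the construction behind the lower bounds. Multiplying $f$, $h$, $L$ and all $L_k$ by the same positive number leaves the iterates unchanged. So for the rest of this section \emph{we take $L=1/4$}.

Fix $N\ge1$, $C>0$ and $\omega>0$ with $\omega^2\le1/2400$, and put
\[
c=\sqrt{1-\omega^2},\qquad\mu=300\,\omega^2\le\tfrac18.
\]
Note that $\frac12\omega^2\le1-c\le\frac23\omega^2$. Let $w,e_1,\dots,e_N,\tau_N$ be an orthonormal basis of $\R^{N+2}$, and define unit vectors $\tau_{k-1}=c\,\tau_k+\omega e_k$ for $k=N,\dots,1$. They are orthogonal to $w$, and
\begin{equation}\label{eq:gram}
\ip{\tau_j}{\tau_k}=c^{|j-k|},\qquad
\ip{e_k}{\tau_j}=\begin{cases}0,&j\ge k,\\ \omega\ip{\tau_{k-1}}{\tau_j},&j<k.\end{cases}
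\end{equation}

Suppose we are given numbers $\beta_k\in[0,1]$, $L_k\in[0,\frac14]$ and $b_k,\gamma_k,\zeta_k\ge0$ for $1\le k\le N$. Put $\alpha_k=(1-L_k)\beta_k$. Starting from $u_0=s_0=0$ and $y_0=0$, define
\begin{align}
u_k&=\alpha_ku_{k-1}+\gamma_k-b_k,&s_k&=c\,\alpha_ks_{k-1}+\zeta_k+b_k,\label{eq:speeds}\\
x_k&=y_{k-1}+\beta_k(u_{k-1}w+s_{k-1}\tau_{k-1}),&y_k&=y_{k-1}+u_kw+s_k\tau_k,\label{eq:points}
\end{align}
and also
\[
\sigma_k=\beta_ks_{k-1},\qquad\lambda_k=\frac{b_k}{32\,\omega},\qquad g_k=b_k(w-\tau_k)+\lambda_ke_k.
\]
Here $u_k$ is the speed in the useful direction $w$, and $s_k$ is a sideways speed whose direction turns slightly at each step. The slopes $\gamma_k$ and $\zeta_k$ will come from $h$. The vector $g_k$ will be $\nabla f(x_k)$, and it transfers the amount $b_k$ from $u_k$ to $s_k$.

We call the given numbers \emph{admissible} if the following hold.
\begin{itemize}
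\item[(A1)] $u_k\ge0$ and $b_k\le4\omega^2\sigma_k$ for all $k$.
\item[(A2)] If $b_k>0$, then $\ip{w}{x_k-x_j}\ge\sigma_k/8$ for all $j<k$.
\item[(A3)] $\gamma_k\le\gamma_{k-1}$ and $(\gamma_{k-1}-\gamma_k)u_i\ge(\zeta_k-c\,\zeta_{k-1})s_i$ for all $k\ge2$ and all $i$.
\item[(A4)] $\sum_{k=1}^N(u_k+s_k)\le C/2$.
\end{itemize}
By (A1) and $\omega^2\le1/2400$,
\begin{equation}\label{eq:gsize}
\lambda_k\le\frac{\omega\sigma_k}{8},\qquad\|g_k\|^2=(1+2048\,\omega^2)\lambda_k^2\le2\lambda_k^2.
\end{equation}
Let $H_k=\{x:\ip{e_k}{x-y_k}\le0\}$ and $H=\bigcap_{k=1}^NH_k$. By \eqref{eq:gram} and $s_i\ge0$, the set $H$ contains $y_0,\dots,y_N$. It is invariant under translation along $w$.

\begin{proposition}\label{prop:f}
For admissible numbers, there is $f:\R^{N+2}\to\R$ with a $\frac14$-Lipschitz gradient such that $f+\mu\|\cdot\|^2$ is convex, $f=0$ on an open set containing $H$, and
\begin{equation}\label{eq:fdata}
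f(x_k)=2\|g_k\|^2,\qquad\nabla f(x_k)=g_k,\qquad1\le k\le N.
\end{equation}
\end{proposition}
\begin{proof}
Put $p_k=x_k-4g_k$ and
\[
Q_k(x)=\ip{g_k}{x-p_k}-\frac\mu2\|x-p_k\|^2,\qquad Q=\max\{0,Q_1,\dots,Q_N\}.
\]
We claim that $Q$ vanishes near $H$ and at every $p_j$. If $b_k=0$, then $Q_k\le0$ everywhere, so consider $k$ with $b_k>0$.

By \eqref{eq:gsize}, $\ip{e_k}{p_k-y_k}=\omega\sigma_k-4\lambda_k\ge4\lambda_k$. Hence, for $x\in H_k$,
\[
Q_k(x)\le-4\lambda_k^2+\sqrt2\,b_k\|x-p_k\|-\frac\mu2\|x-p_k\|^2\le b_k^2\Big(\frac1\mu-\frac{1}{256\,\omega^2}\Big)<0.
\]
This shows that $Q=0$ near $H$. It also covers $p_j$ for $j>k$, since then $\ip{e_k}{p_j-y_k}=0$. Clearly $Q_k(p_k)=0$.

Let $j<k$ and $q=p_j-x_k$. Since $\ip{w}{p_j}\le\ip{w}{x_j}$, (A2) gives $\sigma_k\le8\|q\|$. As $e_j=(\tau_{j-1}-c\tau_j)/\omega$, the vector $q$ lies in the span of $w,\tau_0,\dots,\tau_{k-1}$, so $|\ip{e_k}{q}|\le\omega\|q\|$ by \eqref{eq:gram}. Therefore $|\ip{g_k}{q}|\le2b_k\|q\|\le64\,\omega^2\|q\|^2$, and $\|g_k\|^2\le2\omega^2\|q\|^2$ by \eqref{eq:gsize}. Since $p_j-p_k=q+4g_k$,
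\[
Q_k(p_j)\le(1-4\mu)\ip{g_k}{q}+4\|g_k\|^2-\frac\mu2\|q\|^2\le(64+8-150)\,\omega^2\|q\|^2\le0.
\]
The claim is proved.

Now let $f$ be the Moreau envelope
\[
f(x)=\min_p\Big\{Q(p)+\frac18\|x-p\|^2\Big\}.
\]
As $0\le f\le Q$, it vanishes near $H$. The function $f-\frac18\|\cdot\|^2$ is a minimum of affine functions, so it is concave. The function $Q+\frac\mu2\|\cdot\|^2$ is convex, and the quadratic form $\frac18\|x-p\|^2+\mu\|x\|^2-\frac\mu2\|p\|^2$ is nonnegative because $\mu\le\frac18$. Thus $f+\mu\|\cdot\|^2$ is a partial minimum of a jointly convex function, and is convex. It follows that $\nabla f$ is $\frac14$-Lipschitz.

Finally, $Q\ge Q_k$ gives
\[
Q(p)+\frac18\|x_k-p\|^2\ge2\|g_k\|^2+\Big(\frac18-\frac\mu2\Big)\|p-p_k\|^2,
\]
with equality at $p=p_k$. Hence $f(x_k)=2\|g_k\|^2$. The function $\frac18\|\cdot-p_k\|^2$ touches $f$ from above at $x_k$, so $\nabla f(x_k)=g_k$.
\end{proof}

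\begin{proposition}\label{prop:h}
For admissible numbers and $f$ as above, there is a lower semi-continuous convex $h$, whose domain is the ball $\|y\|\le C$, such that Problem \eqref{eq:problem} belongs to $\mathcal P(\frac14,600\,\omega^2,C)$ and the following hold for every choice of $\Omega\supseteq\dom h$.
\begin{itemize}
\item[(i)] $f(y_k)=0$, $\nabla f(y_k)=0$ and $h(y_k)=-\sum_{i=1}^k(\gamma_iu_i+\zeta_is_i)$ for $0\le k\le N$.
\item[(ii)] Steps 1--3, started at $y_0=0$ with the given $\beta_k$ and $L_k$, generate the points \eqref{eq:points}, and $\|v_k\|\ge\max\{\gamma_k,\omega\sigma_k/2\}$.
\item[(iii)] $\phi(y_k)-\phi^*\ge\gamma_NC/2$ for $0\le k\le N$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\psi_k$ be the affine function with gradient $-\gamma_kw-\zeta_k\tau_k$, normalized by $\psi_1(y_0)=0$ and $\psi_k(y_{k-1})=\psi_{k-1}(y_{k-1})$. By \eqref{eq:gram}, for every $i$,
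\[
\ip{\zeta_k\tau_k-\zeta_{k-1}\tau_{k-1}}{\tau_i}\le(\zeta_k-c\,\zeta_{k-1})_+.
\]
So by (A3), $\psi_k-\psi_{k-1}$ is nondecreasing along $y_0,\dots,y_N$. It vanishes at $y_{k-1}$. Consequently $\psi=\max_j\psi_j$ satisfies $\psi(y_0)=0$ and
\[
\psi(y_k)=\psi_k(y_k)=-\sum_{i=1}^k(\gamma_iu_i+\zeta_is_i),\qquad1\le k\le N.
\]

Let $\bar y=y_N+\frac C2w$, and let $K\subset H$ be the convex hull of $y_0,\dots,y_N,\bar y$. The compact convex set $K$ is the intersection of the closed balls containing it. By compactness, finitely many of these balls, with centers $o_i$ and radii $R_i$, have their intersection inside an open set on which $f=0$. Put
\[
\chi(y)=\mu\sum_i\big(\|y-o_i\|^2-R_i^2\big)_+.
\]
This function is convex, nonnegative and zero on $K$. Near any point, either $f=0$ or one of the terms of $\chi$ equals $\mu(\|y-o_i\|^2-R_i^2)$. Hence $f+\chi$ is convex.

Let $\nu_k=\omega\alpha_ks_{k-1}-\lambda_k$. By \eqref{eq:gsize} and $\alpha_k\ge\frac34\beta_k$, we have $\nu_k\ge\omega\sigma_k/2\ge0$. Define
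\[
h(y)=\psi(y)+\chi(y)+\sum_{k=1}^N\nu_k\ip{e_k}{y-y_k}_+\qquad\text{for }\|y\|\le C,
\]
and $h=+\infty$ elsewhere. Then $h$ and $f+h$ are convex, and $\underline m\le2\mu=600\,\omega^2$. By (A4), the points $x_k$, $y_k$ and $\bar y$ lie in $\dom h$, so the projection in Step 1 has no effect. On $K$ we have $\phi=h=\psi$, which gives (i).

The vector $-\gamma_kw-\zeta_k\tau_k+\nu_ke_k$ belongs to $\partial h(y_k)$. By \eqref{eq:speeds} and $\tau_{k-1}=c\tau_k+\omega e_k$, it equals
\[
-g_k+\alpha_k(u_{k-1}w+s_{k-1}\tau_{k-1})-(y_k-y_{k-1}),
\]
which is the vector $\xi_k$ in \eqref{eq:xi}. Hence Step 2 returns $y_k$, and $v_k=\xi_k$. Since $w,\tau_k,e_k$ are orthonormal, (ii) follows.

Lastly, $\psi_j(\bar y)=\psi_j(y_N)-\gamma_jC/2$ for every $j$. Hence $\phi(\bar y)\le\phi(y_N)-\gamma_NC/2$. As $\phi(y_N)\le\phi(y_k)$ by (i), we obtain (iii).
\end{proof}

\section{Iteration Complexity for a Convex Objective Function - Upper and Lower Bounds}\label{sec:main}

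We begin with the inequality on which the upper bound rests.

\begin{lemma}\label{lem:key}
Let $\phi$ be convex. For Algorithm mFISTA, put $V_k=a_{k-1}^2(\phi(y_k)-\phi^*)+2L\|z_k-y^*\|^2$. Then for $k\ge1$,
\[
V_k+\frac{a_{k-1}^2}{120L}\|v_k\|^2\le V_{k-1}+10\,\underline m\,D_k^2.
\]
\end{lemma}
\begin{proof}
Write $a=a_{k-1}$. Multiply \eqref{eq:descent} by $a(a-1)=a_{k-2}^2$, multiply \eqref{eq:toward} with $\theta=6/(a+5)$ by $a$, and add. By Proposition \ref{prop:telescope},
\[
V_k-V_{k-1}\le-\frac{a(3a-1)}{4}L\|r_k\|^2-\frac{a(a-1)}{2}L_k\|d_k\|^2+6\underline mD_k^2+aL_k\big(\|r_k\|+\|d_k\|\big)D_k.
\]
We have $3a-1\ge2a$. Also $(a-1)L_k\ge aL_k/3$, because $L_1=0$ and $a\ge3/2$ for $k\ge2$. Since $L_k\le\underline m\le L$,
\[
aL_k\|r_k\|D_k\le\frac{a^2}{4}L\|r_k\|^2+\underline mD_k^2,\qquad
aL_k\|d_k\|D_k\le\frac{a^2}{12}L_k\|d_k\|^2+3\underline mD_k^2.
\]
Therefore $V_k-V_{k-1}\le10\underline mD_k^2-\frac{a^2}{12}(3L\|r_k\|^2+L_k\|d_k\|^2)$, and \eqref{eq:vbound} completes the proof.
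\end{proof}

In bounds on the first $N$ iterates, the termination test is ignored.

\begin{theorem}\label{thm:upper}
If $\phi$ is convex, then Algorithm mFISTA satisfies, for all $N\ge1$,
\[
\phi(y_N)-\phi^*\le\frac{32LC^2}{N^2}+\frac{160\,\underline mC^2}{N},\qquad
\min_{1\le k\le N}\|v_k\|^2\le11520\,LC^2\Big(\frac{L}{N^3}+\frac{5\underline m}{N^2}\Big).
\]
Hence it terminates within $\mathcal{O}\big(1+(LC/\epsilon)^{2/3}+\sqrt{L\underline m}\,C/\epsilon\big)$ iterations.
\end{theorem}
\begin{proof}
We have $V_0\le8LC^2$ and $D_k\le2C$. Summing Lemma \ref{lem:key} gives
\[
V_N+\frac{1}{120L}\sum_{k=1}^Na_{k-1}^2\|v_k\|^2\le8C^2(L+5\underline mN).
\]
Now use $a_{k-1}\ge k/2$ and $\sum_{k\le N}k^2\ge N^3/3$.
\end{proof}

The terms containing $\underline m$ are sharp. This remains so on problems where the curvature test in \eqref{eq:mfista} finds nothing.

\begin{theorem}\label{thm:sharp}
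Let $0<m\le L$, $C>0$ and $N\ge1$. There is a problem in $\mathcal P(L,m,C)$, in dimension $N+2$, on which Algorithm mFISTA started at $0$ satisfies, for $1\le k\le N$,
\[
L_k=0,\qquad\|v_k\|\ge\frac{\sqrt{Lm}\,C}{400\,N},\qquad\phi(y_k)-\phi^*\ge\frac{mC^2}{19200\,N}.
\]
Hence its worst case number of iterations on $\mathcal P(L,m,C)$ is $\Theta(\sqrt{Lm}\,C/\epsilon)$ for $\epsilon\le m^{3/2}L^{-1/2}C$.
\end{theorem}
\begin{proof}
We apply Proposition \ref{prop:h} with $\omega^2=m/(2400L)$, and multiply $f$ and $h$ by $4L$ at the end. Take $\beta_k$ from \eqref{eq:mfista}, $L_k=0$ and $s=C/(8N)$. Let $b_1=0$ and $\gamma_1=\zeta_1=2s$. For $k\ge2$, let
\[
b_k=s\min\{4\omega^2\beta_k,\,1-c\beta_k\},\qquad\gamma_k=s(1-\beta_k)+b_k,\qquad\zeta_k=s(1-c\beta_k)-b_k.
\]
Since $\beta_2=0$, \eqref{eq:speeds} gives $u_1=s_1=2s$, and $u_k=s_k=s$ and $\sigma_k=\beta_ks$ for $k\ge2$. Thus (A1) and (A4) hold. So does (A2), because $\ip{w}{x_j}\le\ip{w}{y_j}$ and $\ip{w}{x_k-y_{k-1}}=\sigma_k$.

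We check (A3). The sequence $\beta_k$ is nondecreasing by Proposition \ref{prop:beta}, and for $k\ge2$,
\[
\gamma_k=s\min\{1-(1-4\omega^2)\beta_k,\ 2-(1+c)\beta_k\}.
\]
So $\gamma_k$ is nonincreasing, and $\gamma_N\ge s\omega^2/2$. It remains to show that $\zeta_k\le c\,\zeta_{k-1}$. This is clear if $k=2$ or $\zeta_k=0$. Otherwise put $\kappa=c+4\omega^2\ge1+3\omega^2$, so that
\[
\zeta_j=s\big(\kappa(1-\beta_j)-(\kappa-1)\big)_+,\qquad j\ge2.
\]
From $\zeta_k>0$ we get $1-\beta_k>1-1/\kappa\ge2\omega^2$. Proposition \ref{prop:beta} then gives $1-\beta_k\le c(1-\beta_{k-1})$, and hence $\zeta_k\le c\,\zeta_{k-1}$. The numbers are therefore admissible.

Next we verify that \eqref{eq:mfista} does select $L_k=0$. We have $x_k-y_{k-1}=\sigma_k(w+c\tau_k+\omega e_k)$. By \eqref{eq:fdata} and \eqref{eq:gsize},
\[
\ell_f(y_{k-1};x_k)-f(y_{k-1})=2\|g_k\|^2-(1-c)b_k\sigma_k-\omega\sigma_k\lambda_k\le4\lambda_k^2-8\lambda_k^2\le0.
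\]
By induction on $k$, Algorithm mFISTA generates the points \eqref{eq:points}. Proposition \ref{prop:h} now yields
\[
\|v_k\|\ge s\max\Big\{1-\beta_k,\frac{\omega\beta_k}{2}\Big\}\ge\frac{\omega s}{4}=\frac{\omega C}{32N},\qquad
\phi(y_k)-\phi^*\ge\frac{\omega^2C^2}{32N}.
\]
Multiplying by $4L$ gives the stated bounds. The last assertion follows together with Theorem \ref{thm:upper}, since $1\le(LC/\epsilon)^{2/3}\le\sqrt{Lm}\,C/\epsilon$ in the given range of $\epsilon$.
\end{proof}

The preceding proof uses the fact that the momentum is known in advance. An adaptive rule can stop the sideways motion at any time, for example by a restart. Our main theorem overcomes this by keeping a very small sideways slope, which restarts that motion, and amplifying the motion whenever the algorithm moves fast.

\begin{theorem}\label{thm:all}
Let $0<m\le L$, $C>0$ and $N\ge1$. For every FISTA-type algorithm there is a problem in $\mathcal P(L,m,C)$, in dimension $N+2$, on which the algorithm started at $0$ satisfies
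\[
\min_{0\le k\le N}\phi(y_k)-\phi^*\ge\frac{mC^2}{72000\,N\ln(2400LN/m)}.
\]
Hence, for fixed $L$, $m$ and $C$, every FISTA-type algorithm needs at least a constant multiple of $\epsilon^{-1}/\ln(1/\epsilon)$ iterations in the worst case to find an $\epsilon$-approximate solution, as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Again let $\omega^2=m/(2400L)$ and work with the normalization of Section \ref{sec:technical}. Put $X=N/\omega^2\ge2400$ and
\begin{gather*}
T=\Big\lceil\frac{4\ln X}{\omega^2}\Big\rceil,\qquad\gamma=\frac{C}{6NT},\qquad U=T\gamma,\\
\gamma_k=\gamma\Big(1-\frac{k}{2N}\Big),\qquad\zeta_k=\zeta:=\frac{\gamma}{12NT}.
\end{gather*}
Then $8\le\omega^2T\le5\ln X$, and
\begin{equation}\label{eq:growth}
(1+2\omega^2)^{T-1}\ge e^{\omega^2T}\ge X^4\ge125X^2\ln^2X\ge5NT^2.
\end{equation}

We run the rule against the following oracle, which reports $f(y_0)=h(y_0)=0$ and $\nabla f(y_0)=0$. When the rule has chosen $\beta_k$, call step $k$ \emph{fast} if $\beta_ku_{k-1}\ge U$. Set $b_k=4\omega^2\sigma_k$ if the step is fast and $b_k=0$ otherwise, and report the values \eqref{eq:fdata} at $x_k$. When the rule has chosen $L_k$, report the point $y_k$ in \eqref{eq:points} and the values in Proposition \ref{prop:h}(i). Each answer depends only on choices already made. So if the resulting numbers are admissible, the rule makes the same choices on the problem given by Proposition \ref{prop:h}.

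The main step is a speed limit. With $M_k=u_k+s_k$, we claim that
\begin{equation}\label{eq:limit}
u_k\ge\gamma/2\quad\text{and}\quad M_k\le3U,\qquad1\le k\le N.
\end{equation}
Assume this for all indices below $k$. If step $k$ is fast, then $\sigma_k\le M_{k-1}-u_{k-1}\le2U$, so $b_k\le8\omega^2U\le\frac34U\le\alpha_ku_{k-1}$. Thus $u_k\ge\gamma_k\ge\gamma/2$, whether the step is fast or not.

Since $\gamma_j+\zeta\le\gamma$, adding the equations in \eqref{eq:speeds} gives, for $j\le k$,
\begin{equation}\label{eq:M}
M_j\le\alpha_j\big(M_{j-1}-(1-c)s_{j-1}\big)+\gamma\le M_{j-1}-\frac{\omega^2}{2}s_{j-1}+\gamma.
\end{equation}
Suppose that $M_k>2U$, and let $i\ge1$ be the least index such that $M_j>2U$ for all $i\le j\le k$. Put $\rho_j=s_j/M_j$. As $M_i\le2U+\gamma\le3U$ and $s_i\ge\zeta$, we have $\rho_i\ge1/(36NT^2)$. For $i<j\le k$, \eqref{eq:M} implies
\[
\alpha_jM_{j-1}\ge M_j-\gamma\ge\Big(1-\frac{\omega^2}{16}\Big)M_j.
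\]
There are two cases.
\begin{itemize}
\item If $\rho_{j-1}\ge\frac14$, then \eqref{eq:speeds} gives $\rho_j\ge c\,(1-\omega^2/16)\rho_{j-1}\ge\frac18$.
\item If $\rho_{j-1}<\frac14$, then $\beta_ju_{j-1}\ge\frac34\alpha_jM_{j-1}\ge U$, so step $j$ is fast. Then $s_j\ge(c+4\omega^2)\alpha_js_{j-1}$, and therefore $\rho_j\ge(1+2\omega^2)\rho_{j-1}$.
\end{itemize}
It follows that $\rho_j\ge\min\{\frac18,(1+2\omega^2)^{j-i}\rho_i\}$ for $i\le j\le k$. By \eqref{eq:growth}, we have $\rho_j\ge\frac18$, and so $s_j\ge U/4$, whenever $i+T-1\le j\le k$. Since $\omega^2U/8\ge\gamma$, \eqref{eq:M} shows that $M_j\le M_{j-1}$ for $i+T\le j\le k$. Each of the at most $T$ earlier steps from $i$ onwards adds at most $\gamma$. Hence $M_k\le M_{i-1}+T\gamma\le3U$, and \eqref{eq:limit} is proved.

We now check admissibility. Conditions (A1) and (A4) follow from \eqref{eq:limit} and $3UN=C/2$. Condition (A3) holds because
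\[
(\gamma_{k-1}-\gamma_k)u_i\ge\frac{\gamma^2}{4N}=3U\zeta\ge\zeta s_i.
\]
For (A2), note that for every $j$,
\[
\ip{w}{x_j-y_j}=L_j\beta_ju_{j-1}+b_j-\gamma_j\le\frac14M_{j-1}\le\frac34U.
\]
If step $k$ is fast and $j<k$, then $\ip{w}{x_k-y_j}\ge U$. Hence $\ip{w}{x_k-x_j}\ge U/4\ge\sigma_k/8$.

Proposition \ref{prop:h}(iii) therefore gives
\[
\phi(y_k)-\phi^*\ge\frac{\gamma C}{4}=\frac{C^2}{24NT}\ge\frac{\omega^2C^2}{120\,N\ln X}.
\]
Multiplying by $4L$ proves the bound. The last assertion follows from \eqref{eq:gapres}.
\end{proof}

\begin{remark}
For $N\ge L/m$, Theorem \ref{thm:upper} bounds the error of Algorithm mFISTA by $192\,mC^2/N$. In this range its function values are thus optimal among FISTA-type algorithms up to one logarithm, for every $m$, although $m$ is not among its inputs. In Theorems \ref{thm:sharp} and \ref{thm:all} every $x_k$ lies in $\dom h$, so taking $\Omega=\dom h$ does not help.
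\end{remark}

\subsection{Further Discussions}

We first consider the asymptotic behavior of Algorithm mFISTA on a fixed problem. If $\phi$ is convex and $\{y_k\}$ converges, its limit is a minimizer by Theorem \ref{thm:upper}. Taking this limit as $y^*$ in Lemma \ref{lem:key} gives $\sum_{k\le N}k^2\|v_k\|^2=o(N)$, so $o(\epsilon^{-1})$ iterations suffice. The exponent cannot be lowered, even for polynomials in one variable.

\begin{proposition}\label{prop:fixed}
Let $p\ge6$ be even, $\Omega=\R$, $L=1$ and $f(t)=-t^2/2$. Let $h(t)=t^2/2+t^p/p$ with domain $[-1,1]$, so that $\phi(t)=t^p/p$. Started at $y_0=1/4$, Algorithm mFISTA satisfies
\[
|v_k|\ge\big(4^{p-2}+2pk\big)^{-(p-1)/(p-2)},\qquad k\ge1.
\]
It therefore takes at least a constant multiple of $\epsilon^{-(p-2)/(p-1)}$ iterations as $\epsilon\to0$.
\end{proposition}
\begin{proof}
Here $L_k=1$ whenever $x_k\ne y_{k-1}$. With $\delta_k=y_{k-1}-y_k$, the optimality condition of Step 2 at an interior point reads
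\[
5\delta_k=4\beta_k\delta_{k-1}+(y_{k-1}-\delta_k)^{p-1}.
\]
We show by induction that $0<y_k\le\frac14$ and $0\le\delta_k\le2y_k^{p-1}$. This holds for $k=0$. If it holds for $k-1$, the equation has a root $\delta_k\in(0,2y_{k-1}^{p-1})$. Then $y_k\ge(1-2\cdot4^{2-p})y_{k-1}$, which implies $y_k^{p-1}\ge\frac89y_{k-1}^{p-1}$. Hence $5\delta_k\le8y_{k-1}^{p-1}+y_k^{p-1}\le10y_k^{p-1}$, as required.

It follows that $y_k^{2-p}-y_{k-1}^{2-p}\le(p-2)\delta_ky_k^{1-p}\le2p$. Sum over $k$ and use $v_k=y_k^{p-1}$.
\end{proof}

\begin{remark}
No convexity is needed for \eqref{eq:descent}. Together with \eqref{eq:vbound} and $\|x_k-y_{k-1}\|\le\|d_{k-1}\|$, it gives $\sum_k\|v_k\|^2\le30L(\phi(y_0)-\phi^*)$. So the $o(\epsilon^{-2})$ bound of \cite[Theorem 4.5]{Sim} holds without the assumption made there that $\{y_k\}$ converges.
\end{remark}

We next show that the obstruction in Theorem \ref{thm:all} is removed by changing the direction of extrapolation. FISTA updates its auxiliary point $z_k$ with the vector $4L(x_k-y_k)$. The algorithm below uses $v_k$ instead, which the termination test requires in any case. This is the correction of Tseng \cite{Tseng}. For convex $\phi$ the algorithm is an instance of the framework of \cite{MS}, and that part of the proof is theirs. We add a safeguard for nonconvex $\phi$.

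\noindent\rule[0.5ex]{\linewidth}{1pt}
\centerline{\bf Corrected Algorithm}
\noindent\rule[0.5ex]{\linewidth}{1pt}

\noindent{\bf Initialization}: Take $\epsilon>0$, $z_0=y_0\in\dom h$ and $k=1$.

\smallskip\noindent{\bf Step 1}. Set $x_k=y_{k-1}+(z_{k-1}-y_{k-1})/a_{k-1}$ and compute
\begin{align*}
\tilde y_k&=\argmin_y\big\{\ip{\nabla f(P_\Omega(x_k))}{y}+h(y)+2L\|y-x_k\|^2\big\},\\
v_k&=\nabla f(\tilde y_k)-\nabla f(P_\Omega(x_k))+4L(x_k-\tilde y_k).
\end{align*}
{\bf Step 2}. If $\phi(\tilde y_k)-\phi(y_{k-1})\le\ip{v_k}{\tilde y_k-y_{k-1}}$, set $y_k=\tilde y_k$ and $z_k=z_{k-1}-\frac{a_{k-1}}{4L}v_k$. Otherwise let $y_k=z_k$ be whichever of $\tilde y_k$ and $y_{k-1}$ has the smaller value of $\phi$.

\smallskip\noindent{\bf Termination}: If $\|v_k\|\le\epsilon$, return $(\tilde y_k,v_k)$. Otherwise increase $k$ and go to Step 1.

\noindent\rule[0.5ex]{\linewidth}{1pt}

\begin{theorem}\label{thm:fix}
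The Corrected Algorithm, which evaluates one resolvent of $h$ per iteration, finds an $\epsilon$-approximate solution of Problem \eqref{eq:problem} within $2+50L(\phi(y_0)-\phi^*)/\epsilon^2$ iterations. If $\phi$ is convex, it does so within $\mathcal{O}\big(1+(L\|y_0-y^*\|/\epsilon)^{2/3}\big)$ iterations. On a fixed problem, the two bounds improve to $o(\epsilon^{-2})$ and $o(\epsilon^{-2/3})$.
\end{theorem}
\begin{proof}
As before, $v_k\in\nabla f(\tilde y_k)+\partial h(\tilde y_k)$. Write $a=a_{k-1}$, $r=\tilde y_k-x_k$ and $\hat v=v_k/(4L)$. By \eqref{eq:proj}, $\|r+\hat v\|\le\|r\|/4$, and so $\|v_k\|\le5L\|r\|$.

Let $q_k=x_k-y_{k-1}$ and $E_k=\phi(y_k)+2L\|q_{k+1}\|^2$. If the test in Step 2 is passed, then $a_kq_{k+1}=(a-1)(q_k-\hat v)-(r+\hat v)$. Since $a_k\ge a$, convexity of the squared norm gives $\|q_{k+1}\|^2\le\|q_k-\hat v\|^2+\|r+\hat v\|^2$. The test says that $\phi(y_k)-\phi(y_{k-1})\le4L\ip{\hat v}{q_k+r}$. Hence
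\[
E_k-E_{k-1}\le2L\big(2\|r+\hat v\|^2-\|r\|^2\big)\le-L\|r\|^2.
\]
If the test fails, then $q_{k+1}=0$ and $E_k\le E_{k-1}$. If in addition $q_k=0$, then Step 1 is a proximal gradient step from $y_{k-1}$, and again $E_k-E_{k-1}\le-L\|r\|^2$. So at least one of any two consecutive iterations lowers $E$ by $\|v_k\|^2/(25L)$, and
\[
\sum_{j\ge1}\min\{\|v_{2j-1}\|^2,\|v_{2j}\|^2\}\le25L(\phi(y_0)-\phi^*).
\]

If $\phi$ is convex, the test is always passed. Multiply it by $a(a-1)$ and add $a$ times the first inequality in \eqref{eq:gapres}. This gives
\[
a^2(\phi(y_k)-\phi^*)-a_{k-2}^2(\phi(y_{k-1})-\phi^*)\le a\ip{v_k}{ar+z_{k-1}-y^*}.
\]
Define $V_k$ as in Lemma \ref{lem:key}, using the present $z_k$. Then
\[
V_k-V_{k-1}\le2La^2\big(\|r+\hat v\|^2-\|r\|^2\big)\le-La^2\|r\|^2,
\]
and therefore $\sum_ka_{k-1}^2\|v_k\|^2\le50L^2\|y_0-y^*\|^2$.

The two sums give the two complexity bounds. Their tails tend to zero, which gives the asymptotic statements.
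\end{proof}

\section{Conclusion}\label{sec:conclusion}

For FISTA-type algorithms, convexity of the objective function and convexity of its smooth part lead to different complexities. Under the former alone, Algorithm mFISTA takes $\Theta(\sqrt{Lm}\,C/\epsilon)$ iterations in the worst case for small $\epsilon$. No deterministic choice of momentum, restarts and curvature corrections improves the exponent, whereas building the extrapolation from the residuals $v_k$ restores $\mathcal{O}(\epsilon^{-2/3})$.

We do not know whether the logarithm in Theorem \ref{thm:all} can be removed. That theorem also does not cover randomized rules, momentum greater than one, or algorithms that backtrack or reject steps.

\end{document}
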